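\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\C}{\mathcal{C}}
\newcommand{\eps}{\varepsilon}

\title{Closing the Selection Gap in Single-Head Attention:\\
Positional Encodings Under Which Every Fit Length-Generalizes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Can a positional encoding (PE) make length generalization independent of how the head is trained? In the realizability theory of Han, Chai and Wang, a kernel that is correct at all lengths may exist and still not be the one that fitting selects. We show that this \emph{selection gap} can be closed completely, and we determine the cost. We construct a \textbf{three-dimensional absolute PE} such that, for every $k\ge1$, offset $k$ is realizable and \emph{every} kernel that fits it at length $O(k)$ is correct at all lengths. A thirteen-dimensional PE closes the gap for \textbf{all fixed offsets and all fixed positions together}, so the absolute/relative duality does not extend to general encodings. We then prove \textbf{lower bounds for arbitrary deterministic PEs}. If infinitely many offsets have even a positive-measure set of generalizing kernels, the PE needs three dimensions and an exponential range of norms. Our first construction meets both bounds, with an arbitrarily small exponential rate. No sinusoidal, polynomial or exponential features, in any combination, close the gap for all offsets. Finally, if the offset tends to infinity and each key is targeted boundedly often, the generalizing kernels form a null set under every finite-dimensional PE.
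\end{abstract}

\section{Introduction}

Length generalization (LG) requires two things: some parameter must be correct at all lengths, and training on short inputs must find one. \citet{han} separate these requirements for a single positional attention head. Their score $\alpha_L$ measures how a kernel fitted at length $L_0$ performs at length $L$, and it depends on which fitting kernel is selected. Sinusoidal features, for example, can express every fixed offset, yet the kernel they fit does not transfer. They also find a duality: the relative encodings they analyze transfer offsets, while their clamped absolute encoding transfers positions. They leave open the case of a general deterministic PE, and the ``forward question'' of when a fitted kernel reaches $\alpha_L=1$.

We ask how far these conclusions can be improved by choosing the encoding well. \textbf{The strongest possible outcome is a single PE under which fitting implies generalizing, for every offset and every learning rule.} We show that this outcome is attainable and identify what any such PE must look like.

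\paragraph{The phenomenon, in one example.} Consider attending to the previous token. With features $(\cos j,\sin j)$, the kernel $\cos(i-j-1)$ is correct at all lengths. For small $\eta\ne0$, the kernel $\cos(i-j-1-\eta)$ fits the same training rows, but a distant offset eventually lands closer to its peak, and $\alpha_L\to0$. With the scalar feature $(-2)^j$, by contrast, row $1$ forces the weight to be negative, and every negative weight is correct forever. This encoding serves only one offset. The difficulty is to serve infinitely many in a fixed dimension.

\paragraph{Contributions.}
\begin{enumerate}
\item \textbf{No selection gap.} One PE in $\R^3$ makes every fit of every offset $k$ generalize, from a training length linear in $k$ (Theorem~\ref{thm:three}).
\item \textbf{No general duality.} One PE in $\R^{13}$ makes every fit generalize for all offsets and all positions (Theorem~\ref{thm:both}).
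\item \textbf{Matching lower bounds.} The dimension and the exponential growth in Theorem~\ref{thm:three} are necessary, and no PE of the form $A^jv$ can replace ours (Theorem~\ref{thm:lower}). No PE extends the result to growing offsets (Proposition~\ref{prop:grow}).
\end{enumerate}

\noindent\textbf{Organization.} \S\ref{sec:related} reviews earlier work, \S\ref{sec:setup}--\ref{sec:cones} give the definitions and the main encoding, \S\ref{sec:theory} states the results, and \S\ref{sec:limits} discusses their scope. App.~\ref{app:proofs} contains the full proofs.

\section{Related Work}\label{sec:related}
\textbf{Offset heads.} \citet{barbero} and \citet{jerad} construct rotary heads for fixed offsets. \citet{singh} show that a rotary head transfers its offset when its query and key are phase-aligned, and leave open whether training produces that alignment.
\textbf{Theory of LG.} \citet{huang} and \citet{chen} prove guarantees for specified idealized learners. The bounds of \citet{izzo} depend on the norms and margins of the models being compared, and \citet{yang} rule out computable bounds for general transformers. \citet{ahuja} do cover every risk minimizer, for regression with richly supported continuous inputs and relative encodings of bounded range.
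\textbf{Solution volume.} \citet{zhu} measure the set of exact solutions at length $n$ for particular one-layer models. It has constant volume for retrieving the first token. For indexing it has volume $\Theta(n^{-3})$, which they improve to $\Theta(n^{-1})$. Our notion of robustness is an infinite-length analogue of their measure, and our lower bounds range over all encodings.
\textbf{Borrowed ideas.} Exponentially scaled rotations appear in xPos \citep{sun}, where queries and keys receive reciprocal scales. \citet{ruoss} randomize positions during training, whereas our perturbations are fixed once. A finite sample that forces a concept is a teaching set \citep{goldman}. Theorem~\ref{thm:both} uses the standard parabola lookup \citep[e.g.,][]{barcelo}, and Theorem~\ref{thm:lower}(c) uses the invariant-cone argument of positive realization theory \citep{benvenuti}.

\paragraph{Positioning.} The closest result is the sufficiency theorem of \citet{han}, which certifies a kernel after its new rows have been checked. Our guarantees need only the training rows (Table~\ref{tab:position}). We know of no earlier finite-dimensional absolute PE with such a guarantee for all offsets.

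\begin{table}[h]
\centering\small
\caption{Results on positional retrieval by one head.}\label{tab:position}
\begin{tabular}{lll}
\toprule
 & kernels covered by the guarantee & scope of the negative results\\
\midrule
\citet{han} & those checked on the new rows & specific PE classes\\
\citet{singh} & phase-aligned rotary kernels & learned absolute tables\\
\citet{zhu} & a set of known volume & specific models\\
This paper & every kernel that fits & all finite-dimensional feature maps\\
\bottomrule
\end{tabular}
\end{table}

\section{Setup}\label{sec:setup}
We use the positional-only causal head of \citet{han}. A PE is any map $\varphi:\N\to\R^m$, where $\N=\{0,1,\dots\}$. An unconstrained matrix $W\in\R^{m\times m}$ gives logits
\[
a_{ij}=\varphi(i)^\top W\varphi(j),\qquad 0\le j\le i .
\]
A task assigns a target $t(i)\le i$ to each row from some point on. Thus \emph{skip-$k$} has $t(i)=i-k$ for $i\ge k\ge1$, and \emph{pos-$p$} has $t(i)=p$ for $i\ge p\ge0$. Row $i$ is \emph{correct} if $a_{i,t(i)}>a_{ij}$ for every other $j\le i$. The score $\alpha_L(W)$ is the fraction of the task's rows in $[L_0,L)$ that are correct. Whether $\alpha_L(W)\to1$ does not depend on $L_0$.

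Norms are Euclidean or Frobenius, and $\hat\varphi(j)=\varphi(j)/\|\varphi(j)\|$.

\section{Solution Cones and the Encoding}\label{sec:cones}
Let $\C_L$ be the open convex cone of matrices that are correct on all of the task's rows below $L$, and let $\C_\infty=\bigcap_L\C_L$. For a given PE, we call a task
\begin{itemize}
\item \textbf{selection-free} (at length $L_0$) if $\C_{L_0}=\C_\infty\ne\emptyset$;
\item \textbf{robust} if $\{W:\alpha_L(W)\to1\}$ has positive Lebesgue measure.
\end{itemize}
For a selection-free task, any rule that fits the training rows attains $\alpha_L=1$ for every $L$. Such a task is robust, since $\C_{L_0}$ is open. If a task is not robust, then adding arbitrarily small Gaussian noise to the output of any rule almost surely prevents $\alpha_L\to1$. Our constructions achieve the stronger property, and our lower bounds on dimension and growth assume only the weaker one.

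\paragraph{The perturbed spiral.} Fix $r>1$, a large integer $M$, and signs $\sigma_j\in\{\pm1\}$. With $\tau=(\sqrt5-1)/2$, put
\[
\theta=\frac{2\pi}{M+\tau},\qquad \beta_j=2^{-3-\lceil\log_2(M+j)\rceil},\qquad
\psi_j=j\theta+\sigma_j\beta_j,\qquad c_j=1-\tfrac34\beta_j^2,
\]
and define
\begin{equation}\label{eq:pe}
\varphi(j)=R_ju_j,\qquad R_j=r^{\lfloor j/2\rfloor},\qquad u_j=(c_j,\cos\psi_j,\sin\psi_j)^\top .
\end{equation}
The perturbations $\beta_j$ shrink with $j$. Their purpose is to make some training rows harder than any row that comes later.

\section{Theory}\label{sec:theory}

\paragraph{The common thread.} Each pair of a row and a competing key imposes a linear inequality on $W$. The constructions arrange for finitely many of these inequalities to imply the rest. The lower bounds describe what must happen if almost all rows share a ball of solutions.

\begin{theorem}[Every fit of every offset generalizes]\label{thm:three}
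For every $r>1$ there are integers $M,\Gamma$ and signs $(\sigma_j)$ such that, under the PE \eqref{eq:pe}, skip-$k$ is selection-free at length $\Gamma(M+k)$ for every $k\ge1$. Moreover, for each kernel that fits, the softmax weight of the target tends to $1$ as $i\to\infty$.
\end{theorem}
\begin{proof}[Proof sketch (full proof in App.~\ref{app:three})]
The perturbations are smaller than the gaps between phases, so a shifted cosine kernel solves the task. Conversely, the training rows force any fit to be close to that cosine. Among those rows are some in which query and target are perturbed in opposite directions while a competitor moves with the query. Passing them forces slack of order $(M+k)^{-2}$ at every phase. Later perturbations are too small to use up this slack.
\end{proof}

\noindent The linear training length is optimal up to a constant, since skip-$k$ has no row below $k$. The next result covers both sides of the duality.

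\begin{theorem}[Offsets and positions together]\label{thm:both}
There is a PE $\varphi:\N\to\R^{13}$ under which every skip-$k$ and every pos-$p$ is selection-free.
\end{theorem}
\begin{proof}[Proof sketch (full proof in App.~\ref{app:both})]
A spiral solves the late rows of skip-$k$, and a temporary parabola lookup solves the early rows. The encoding also contains blocks that run through all local perturbation patterns. These exclude every kernel whose normalized margin vanishes at infinity, and compactness reduces the constraints to finitely many. Positions are handled by applying the same argument to queries and keys separately.
\end{proof}

The lower bounds all start from one observation.

\begin{lemma}[Finitely many queries suffice]\label{lem:colour}
Let $t$ be robust. There are a set $S$ of rows of density one, a matrix $W_0$, and a map $q:S\to\R^m$ with finite range, such that the following holds. For $i\in S$, $j\le i$, $j\ne t(i)$ and $\Delta=\varphi(t(i))-\varphi(j)$, we have $\varphi(i)\ne0$ and
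\[
\hat\varphi(i)^\top W_0\Delta\ge2\|\Delta\|,\qquad \langle q(i),\Delta\rangle\ge\|\Delta\|>0 .
\]
\end{lemma}
\begin{proof}
A set of positive measure contains $m^2+1$ affinely independent matrices. Choose them with $\alpha_L\to1$, and let $S$ be the rows $i\ge1$ on which all are correct. Then $S$ has density one, and correctness gives $\varphi(i),\Delta\ne0$. The cone spanned by these matrices is correct on $S$, apart from its apex, and it contains a closed ball of radius $2$ in its interior. Let $W_0$ be the centre. Testing $W_0-2\hat\varphi(i)\Delta^\top/\|\Delta\|$ gives the first inequality. For the second, round the bounded vectors $W_0^\top\hat\varphi(i)$ to a finite $1$-net.
\end{proof}

\begin{theorem}[The cost of closing the gap]\label{thm:lower}
Let $\varphi:\N\to\R^m$ be any PE under which skip-$k$ is robust for infinitely many $k$.
\begin{enumerate}
\item[(a)] The dimension satisfies $m\ge3$.
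\item[(b)] There is $c>0$ such that, for all large $n$, the largest and the smallest nonzero value of $\|\varphi(j)\|$ over $j<n$ have ratio at least $e^{cn}$.
\item[(c)] If $\varphi(j)=A^jv$ for a matrix $A$ and a vector $v$, then no skip-$k$ is selection-free.
\end{enumerate}
\end{theorem}
\begin{proof}[Proof sketch (full proof in App.~\ref{app:lower})]
One robust offset splits the keys into finitely many classes, each advancing steadily in a fixed direction. A larger robust offset forces nearby positions to point in different directions. A class must therefore often advance by a constant fraction of its current norm, which gives (b). The same constant turning is impossible along a planar convex curve, giving (a), and for a linear orbit in an invariant polyhedral cone, giving (c).
\end{proof}

\noindent Part (b) applies to sinusoidal and polynomial features and to every normalized encoding. For these, all but finitely many offsets have a null set of generalizing kernels. Part (c) covers all finite sums of products of polynomials, exponentials and sinusoids. Thus some irregularity like the perturbation in \eqref{eq:pe} is unavoidable.

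\begin{proposition}[Growing offsets are never robust]\label{prop:grow}
Suppose that $i-t(i)\to\infty$ and that each key is the target of at most $B$ rows. Then $t$ is not robust under any finite-dimensional PE.
\end{proposition}
\begin{proof}
Otherwise apply Lemma~\ref{lem:colour}, and let $q$ take $N$ values. Fix $D$. In any sufficiently late interval of $D$ rows, every row sees the targets of all the others. Two rows of $S$ in that interval with the same $q$ then share their target, because $\langle q,\Delta\rangle$ and $\langle q,-\Delta\rangle$ cannot both be positive. So the interval contains at most $NB$ rows of $S$. Taking $D>NB$ contradicts density one.
\end{proof}

\noindent The obstruction here is not expressivity. With $\varphi(j)=(1,j,j^2)$, the logits $-(j-i/2+1/4)^2$ realize $t(i)=\lfloor i/2\rfloor$ at all lengths. For this task, no choice of PE removes the selection gap.

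\section{Limitations}\label{sec:limits}
(1)~\textbf{The model.} We treat one positional head, real arithmetic and exact fitting. We report no experiments and make no claim about trained transformers with content.
(2)~\textbf{Constants.} The constants in Theorem~\ref{thm:three} are large, and its signs are obtained by a random choice. Theorem~\ref{thm:both} gives no rate for the training length, and its optimal dimension is only known to lie between $3$ and $13$.
(3)~\textbf{Constrained heads.} The lower bounds concern unconstrained $W$. Building in translation invariance can evade them: a kernel $w_1d+w_2d^2$ in $d=i-j$ that peaks locally at offset $k$ peaks there globally. A special selection rule may also land exactly in a null set.

\section{Conclusion}
For fixed offsets and fixed positions, the selection gap and the absolute/relative duality can both be removed by the choice of encoding. Removing the gap for all offsets takes exactly three dimensions and an exponential range of norms. For growing offsets with boundedly reused targets, it cannot be removed in any finite dimension.

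\appendix
\section{Full proofs}\label{app:proofs}
Throughout, $u(x)=(1,\cos x,\sin x)^\top$, and $|x|_\circ$ is the distance from $x$ to $2\pi\mathbb Z$. For a row $i$ of skip-$k$, we write $s=i-k$ for its target and $j=s+n$ for a key, so that $n\le k$.

\subsection{Theorem~\ref{thm:three} (Every fit of every offset generalizes)}\label{app:three}
Implicit constants depend only on $r$, and $M$ is taken large in terms of $r$. Put $K=M+k$ and $\delta=1/K$. The sequence $\beta_j$ is nonincreasing, with $\frac1{16(M+j)}<\beta_j\le\frac1{8(M+j)}$.

Write $g_{ij}=u_i^\top Wu_j$ and $\rho=R_j/R_s$. Row $i$ is correct exactly when $g_{is}>\rho\,g_{ij}$ for all its competitors $j$. The ratio $\rho$ depends only on $n$ and the parity of $s$, and $\rho\le r^{-(|n|-1)/2}$ for $n<0$. In particular,
\begin{equation}\label{eq:old}
\rho=O(\delta^3)\qquad\text{for }n\le-K .
\end{equation}

\paragraph{Step 1: two facts about the rotation.} First,
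\begin{equation}\label{eq:gap}
|n\theta|_\circ\ge\frac{2}{M+|n|}\qquad(n\ne0).
\end{equation}
For $p\ge1$ and $l$ the integer nearest to $p\tau$, we have $|l-p\tau|\,|l+p/\tau|=|l^2+lp-p^2|\ge1$, and hence $|l-p\tau|\ge1/(3p)$. Now let $n\ge1$ and let $p$ be the integer nearest to $n/(M+\tau)$. If $p=0$, then \eqref{eq:gap} is immediate. Otherwise
\[
|n\theta|_\circ=\frac{2\pi|n-pM-p\tau|}{M+\tau}\ge\frac{2\pi}{3p(M+\tau)},
\]
and $p(M+\tau)\le n+M$ finishes the proof.

Second, if $h\ge6M$, then the phases $s\theta$ of any $h$ consecutive integers $s$ of the same parity are $16\pi/h$-dense, meaning that they come within that distance of every point of the circle. Indeed, Dirichlet's theorem gives coprime $p,q$ with $1\le q\le h$ and $|2q\theta-2\pi p|\le2\pi/h$. By \eqref{eq:gap}, $2q\ge h/\pi-M$, so $q\ge h/14$. The first $q$ phases lie within $2\pi/h$ of the respective vertices of a regular $q$-gon, and $\pi/q+2\pi/h\le16\pi/h$.

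\paragraph{Step 2: the test window and the signs.} Let $N$ be the power of two in $[20K,40K)$, and let $I_k=[N+K,N+13K)$. For $s\in I_k$ and $|n|\le K$ we have $N<M+s+n\le2N$. Therefore
\[
\beta_{s+n}=\beta:=\frac1{16N}\in\Big[\frac{\delta}{640},\frac{\delta}{320}\Big].
\]
By Step 1, the phases of each parity class of $I_k$ are $9\delta$-dense. We choose signs with the following property.

\begin{quote}
(P) For every $k\ge1$, every nonzero $n\in[-K,k]$, every $x\in\R$ and every $\sigma=\pm1$, each parity class of $I_k$ contains an $s$ with $|s\theta-x|_\circ\le\sqrt\delta$, $\ \sigma_{s+k}=\sigma_{s+n}=\sigma$ and $\sigma_s=-\sigma$.
\end{quote}

Draw the signs independently and uniformly, and cover the circle by $O(\sqrt K)$ arcs of length $\sqrt\delta$. Each arc and parity has $\Omega(\sqrt K)$ candidates $s$. Each set $\{s,s+n,s+k\}$ meets at most six others, so $\Omega(\sqrt K)$ of these sets are disjoint. They succeed independently, each with probability at least $1/8$. Hence (P) fails with probability at most $\sum_{K>M}O(K^{3/2})e^{-\Omega(\sqrt K)}$, which is below $1$ for large $M$.

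\paragraph{Step 3: a solution exists.} Choose $W$ so that
\[
g_{ij}=\cos(\psi_j-\psi_i+k\theta)-(1-4\beta_k^2)c_ic_j .
\]
Let $i\ge k$, so $\beta_i\le\beta_k$. Using $(\beta_s+\beta_k)^2\le\frac54\beta_s^2+5\beta_k^2$, we get
\[
g_{is}\ge1-\tfrac12(\beta_s+\beta_k)^2-\big(1-\tfrac34\beta_s^2-3\beta_k^2\big)\ge\tfrac18(\beta_s^2+\beta_k^2).
\]
For a competitor $j=s+n$ put $\mu=\min(j,k)$, so that $\beta_i,\beta_j,\beta_k\le\beta_\mu$.

If $|n|\le M+2\mu$, then \eqref{eq:gap} gives $|n\theta|_\circ\ge8\beta_\mu$. The argument $z$ of the cosine then has $|z|_\circ\ge6\beta_\mu$. Since $1-\cos z\ge|z|_\circ^2/5$, we obtain $g_{ij}\le-\frac{36}5\beta_\mu^2+6\beta_\mu^2<0$. This case includes every $n>0$, because then $n\le\mu$.

Otherwise $n=-d$ with $d>M+2\mu$. Then $M+\min(s,k)\le M+\mu+d\le2d$, so $g_{is}\ge\frac18(32d)^{-2}$. On the other hand $\rho\,g_{ij}\le2r^{-(d-1)/2}$, which is smaller because $d>M$ and $M$ is large. Hence $\C_\infty\ne\emptyset$.

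\paragraph{Step 4: every fit is close to a cosine.} Let $\Gamma\ge640$, and take any $W\in\C_{\Gamma K}$, scaled to $\|W\|=1$. Every row with $s\in I_k$ is a training row. Define
\[
H(x,y)=u(x+k\theta)^\top Wu(y),\quad F(x)=H(x,x),\quad D(x)=\partial_yH(x,x),\quad x_i=\psi_i-k\theta .
\]
Comparing the target with the key $s-K$ and using \eqref{eq:old} gives
\begin{equation}\label{eq:pos}
g_{is}\ge-O(\delta^3)\qquad(s\in I_k).
\end{equation}

Let $s\in I_k$ be odd. There are two competitors $n_+,n_-\in[-1,k]$ with $n_\pm\theta\in\pm[\delta,303\delta]$ modulo $2\pi$, both having $\rho\ge1$ and at least one having $\rho\ge r$. If $k\le12M$, take $n_\pm=\pm1$, whose ratios are $r$ and $1$. If $k>12M$, there are at least $\max(6M,K/3)$ even numbers in $[2,k]$. Their phases are $151\delta$-dense by Step 1, so two of them will do.

For these two keys, $\psi_j-\psi_s$ is congruent to some $y_\pm\in\pm[\delta/2,304\delta]$. Also $\psi_s-x_i=O(\delta)$. Taylor expansion, correctness of the row and \eqref{eq:pos} give, in turn,
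\begin{equation}\label{eq:flank}
D(x_i)\,y_\pm+O(\delta^2)=g_{ij}-g_{is}<-(1-\rho^{-1})\,g_{is}\le O(\delta^3).
\end{equation}
The two signs together give $D(x_i)=O(\delta)$. The key with $\rho\ge r$ then gives $g_{is}=O(\delta^2)$, and hence $F(x_i)=O(\delta^2)$. These points $x_i$ are $10\delta$-dense, and $F,D$ are trigonometric polynomials of degree at most two. Bernstein's inequality $\|f'\|_\infty\le2\|f\|_\infty$ for such polynomials yields
\begin{equation}\label{eq:pin}
F,F'=O(\delta^2),\qquad D,D'=O(\delta)\qquad\text{on the whole circle.}
\end{equation}

Since $H$ has degree at most one in each variable, we can write
\[
H(x,x+z)=F(x)+D(x)\sin z-J(x)(1-\cos z).
\]
If $F=D=0$, then both $J(x)e^{\pm\mathrm ix}$ have degree at most one, so $J$ is constant. Thus the kernel of the fixed linear map $H\mapsto(F,D)$ is spanned by $\cos(x-y)-1$. By \eqref{eq:pin}, the nine coefficients of $H$ are within $O(\delta)$ of those of $\kappa(\cos(x-y)-1)$ for some $\kappa$. The normalization gives $|\kappa|=1/\sqrt3+O(\delta)$.

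Suppose $\kappa<0$. Then $y\mapsto u_i^\top W(c_s,\cos y,\sin y)^\top$ has second derivative at least $1/2$ within $304\delta$ of $\psi_s$. One of the two keys therefore has $g_{ij}-g_{is}\ge\delta^2/16$, contradicting \eqref{eq:flank}. So $\kappa=1/\sqrt3+O(\delta)$.

Now consider any row and key with $\beta_i,\beta_j\le\beta$. Let $z\in[-\pi,\pi]$ be congruent to $\psi_j-x_i=n\theta+\sigma_j\beta_j-\sigma_i\beta_i$. Accounting for the first coordinates $c_i,c_j$ gives
\[
g_{ij}=F(x_i)+D(x_i)\sin z-(\kappa+O(\delta))(1-\cos z)+\tfrac34\kappa(\beta_i^2+\beta_j^2)+O(\delta^3).
\]
This is at most $O(\delta^2+\delta|z|)-z^2/10$. So there is a constant $\Lambda=\Lambda(r)$ such that
\begin{equation}\label{eq:far}
g_{ij}<0\qquad\text{if }|n\theta|_\circ>\Lambda\delta .
\end{equation}
Call a nonzero $n\in[-K,k]$ \emph{near} if $n\theta$ is congruent to some $\zeta_n\in[-\Lambda\delta,\Lambda\delta]$, and put $\zeta_0=0$. For near $n$ and for $n=0$, the expansion becomes
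\begin{equation}\label{eq:near}
g_{ij}=P(x_i,z)+\tfrac34\kappa(\beta_i^2+\beta_j^2)+O(\delta^3),\qquad P(x,z):=F(x)+D(x)z-\tfrac\kappa2z^2 .
\end{equation}

\paragraph{Step 5: the training rows force slack.} Put $b=\beta^2/5$. Fix $x$, a nonzero $n\in[-K,k]$ and a parity. Choose $\sigma$ with $\sigma D(x)\ge0$, and take $s$ from (P). By \eqref{eq:pin}, replacing $x_i$ by $x$ in \eqref{eq:near} costs $O(\delta^{5/2})$. The target has $z=-2\sigma\beta$, so for large $M$,
\[
g_{is}\le F(x)-2\kappa\beta^2+\tfrac32\kappa\beta^2+O(\delta^{5/2})\le F(x)-b .
\]
If $n$ is near, the competitor has $z=\zeta_n$, so
\[
g_{ij}=P(x,\zeta_n)+\tfrac32\kappa\beta^2+O(\delta^{5/2})\ge P(x,\zeta_n)+b .
\]
This row is correct and satisfies \eqref{eq:pos}. Therefore, for every $x$,
\begin{equation}\label{eq:slack}
F(x)\ge b-O(\delta^3),\qquad F(x)-b>\rho\,\big(P(x,\zeta_n)+b\big),
\end{equation}
where the second inequality holds for every near $n$ and the ratio $\rho$ of either parity.

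\paragraph{Step 6: all later rows are correct.} Let $i\ge\Gamma K$. Every key with $n\ge-K$, including $i$ itself, has $\beta_j\le\delta/\Gamma\le\beta$. For near $n$ and for $n=0$, \eqref{eq:pin} and \eqref{eq:near} give
\[
g_{ij}=P(x_i,\zeta_n)+O(\delta^2/\Gamma+\delta^3).
\]
Choose $\Gamma$ and $M$, in terms of $r$ only, so that this error is below $b/4$. By \eqref{eq:slack}, $g_{is}\ge b/2$, and $g_{is}-\rho\,g_{ij}\ge3b/4$ for every near $n$. The other competitors with $n\ge-K$ have negative scores by \eqref{eq:far}. Those with $n<-K$ have $\rho\,g_{ij}=O(\delta^3)$ by \eqref{eq:old}.

So row $i$ is correct, with logit margin at least $R_iR_sb/4$. This proves $\C_{\Gamma K}=\C_\infty$. The margin grows exponentially in $i$ and there are only $i$ competitors, so the softmax weight of the target tends to $1$. \hfill$\square$

\subsection{Theorem~\ref{thm:both} (Offsets and positions together)}\label{app:both}

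\begin{lemma}\label{lem:compact}
Let $z_1,z_2,\dots$ be nonzero vectors in a finite-dimensional Euclidean space. Suppose that $w=0$ is the only vector that satisfies $\langle w,z_n\rangle\ge0$ for all $n$ and is orthogonal to some limit point of $z_n/\|z_n\|$. Then finitely many of the strict inequalities $\langle w,z_n\rangle>0$ imply all of them.
\end{lemma}
\begin{proof}
Otherwise, for each $L$, some unit vector $w_L$ satisfies the first $L$ inequalities and violates one with index $n_L>L$. Pass to a subsequence on which $w_L\to w$ and $z_{n_L}/\|z_{n_L}\|\to z$. Then $\langle w,z_n\rangle\ge0$ for all $n$, and $\langle w,z\rangle\le0$. Hence $\langle w,z\rangle=0$, although $\|w\|=1$.
\end{proof}

\paragraph{Step 1: the encoding.} Let $\chi_j=1,1,-1,-1$ for $j\equiv0,1,2,3\pmod4$, and put $y_j=\chi_j2^j$. The $y_j$ are distinct integers with $y_j^2=4^j$ and $y_{j+2}=-4y_j$. Set
\[
\varphi(j)=(4^ju_j,\ 2^jv_j)\in\R^3\times\R^{10},\qquad v_j=(\chi_j,\xi_j).
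\]
Here $\xi_j\in\R^9$ consists of three \emph{registers} of three coordinates each. A \emph{loaded} register holds $4^{-j}(1,y_j,y_{j+1})$, which tends to zero. Unless specified below, $u_j=u(j)$ and unloaded registers are zero.

Put $\lambda_k=\frac12\min_{1\le d\le k}(1-\cos d)$. This is positive and decreases to $0$. Step 2 will fix a function $\ell(T)\ge T$. We define stages $[T_q,T_{q+1})$ inductively, with $T_0=0$ and $T_1=1$. Register $q\bmod3$ is loaded on $[T_q,\ell(T_{q+1})]$.

For $q\ge1$ let $\eps_q=\lambda_{T_q}/100$. Stage $q$ first waits until $j>\ell(T_q)$ and $2^{-j}\le\eps_q^3$. From then on, only one register is loaded in this stage. The stage then places disjoint \emph{test blocks} of $q$ consecutive positions. In a block,
\[
u_j=u(j)+\eps_q\eta_j\quad\text{with}\quad\eta_j\in\{0\}\times\{0,\pm1\}^2,
\]
and the six unloaded coordinates take values in $\{0,\pm1\}$. Every such pattern is placed at starting positions of every residue modulo $4$, and for each residue at a set of starting positions that is $\eps_q^3$-dense modulo $2\pi$. Finitely many blocks suffice, because $4/(2\pi)$ is irrational. The stage ends after the last block.

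\paragraph{Step 2: solutions exist.} The logits $4^i(2y_py_j-4^j)=4^i\big(4^p-(y_j-y_p)^2\big)$ solve pos-$p$.

For skip-$k$, let $T_q\le k<T:=T_{q+1}$. We add two kernels. The first uses only the first three coordinates. Its logits are $4^{i+j}g_{ij}$, where $g_{ij}=\cos(j-s)-1+\lambda_k$ on unperturbed features. This value is $\lambda_k$ at the target, at most $-\lambda_k$ for $s<j\le i$, and at most $\lambda_k$ for $j<s$. Perturbations change it by less than $\lambda_k/30$ when $i,j\ge T$, and $|g_{ij}|\le3$ always. So there is $i_1$, depending only on $T$, such that this kernel has margin at least $\frac12\lambda_k4^{2i-k}$ on every row $i\ge i_1$.

The second kernel reads its query from register $q\bmod3$. Since $y_{i-k}$ is a fixed linear function of $(y_i,y_{i+1})$, it can be chosen to have logits $2^{-i}(2y_sy_j-4^j)$ whenever that register is loaded. On those rows it is correct with margin at least $2^{-i}$. On all rows its logits are $O_T(8^i)$.

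Give the second kernel a weight, depending only on $T$, that overrides the first on all rows below $i_1$. Then choose $\ell(T)\ge\max(i_1,T)$ so that beyond $\ell(T)$ the first kernel's margin, of order $16^i$, overrides the second. All bounds used here depend only on $T$, so the definition of $\ell$ is not circular. The register is loaded throughout $[k,\ell(T)]$, and both kernels are correct on $[i_1,\ell(T)]$. Their sum is therefore correct on every row.

\paragraph{Step 3: skip-$k$ is selection-free.} We apply Lemma~\ref{lem:compact} to the matrices $\varphi(i)(\varphi(s)-\varphi(j))^\top$, listed row by row. Dividing by $4^{i+s}$ shows that each limit direction is supported on the first $3\times3$ block, where it is proportional to
\begin{equation}\label{eq:limit}
u(x+k)\big(u(x)-4^nu(x+n)\big)^\top .
\end{equation}
Here either $0\ne n\le k$, or $n=-\infty$ and the term with $4^n$ is omitted. Suppose that $W$ satisfies all constraints weakly and is orthogonal to such a direction. Write
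\[
a_{ij}=4^{i+j}u_i^\top Gu_j+4^i2^j\,u_i^\top Bv_j+2^i4^j\,v_i^\top B'u_j+2^{i+j}v_i^\top Ev_j .
\]
We show that all four blocks vanish.

\emph{The block $G$.} Index a test pattern relative to $s$. For all $x$, $n$ and patterns $\eta$, the test blocks give
\begin{equation}\label{eq:test}
\big(u(x+k)+\eps\eta_k\big)^\top G\,\big(u(x)+\eps\eta_0-4^n(u(x+n)+\eps\eta_n)\big)\ge-O(\eps^3)
\end{equation}
along $\eps=\eps_q\to0$. The case $n=-\infty$ comes from the competitor $j=0$.

Take the pair $(x,n)$ at which $W$ is orthogonal to \eqref{eq:limit}. Varying only $\eta_0$ shows that $u(x+k)^\top G=(f,0,0)$ for some $f$. Orthogonality now reads $f(1-4^n)=0$, so $f=0$. At the same $x$, inequality \eqref{eq:test} with $n=-\infty$ and both signs of $\eta_k$ gives $\eta_k^\top G(u(x)+\eps\eta_0)=O(\eps^2)$. Hence $\eta_k^\top Gu(x)=\eta_k^\top G\eta_0=0$ for all $\eta_k,\eta_0$, and so $G=0$.

\emph{The blocks $B,B'$.} Call a sequence $\bar v_n=(\chi_{e+n},\bar\xi_n)$, $n\le k$, \emph{admissible} if $e\in\mathbb Z/4$ and the vectors $\bar\xi_n\in\{0,\pm1\}^9$ all vanish on one common register. Every finite piece of such a sequence is a limit of test patterns, at any phase $x$. Admissible sequences are closed under negation, since $\chi_{j+2}=-\chi_j$, and their terms span $\R^{10}$.

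Dividing the constraints by $8^s$ and passing to the limit gives $\Phi_0\ge\Phi_n$ for all $n\le k$, where
\[
\Phi_n=4^k2^n\,u(x+k)^\top B\bar v_n+2^k4^n\,\bar v_k^\top B'u(x+n).
\]
Negation turns these inequalities into equalities. Since $\Phi_n\to0$ as $n\to-\infty$, every $\Phi_n$ is zero. Take a $4$-periodic admissible sequence, divide by $2^n$ and let $n\to-\infty$. This gives $u(x+k)^\top B\bar v_n=0$, so $B=0$. Then $\Phi_0=0$ gives $B'=0$.

\emph{The block $E$.} The constraints now give $\bar v_k^\top E\bar v_0\ge2^n\,\bar v_k^\top E\bar v_n$. Letting $n\to-\infty$ shows that $\bar v_k^\top E\bar v_0\ge0$. Take $\bar\xi\equiv0$, $e=0$ and $n=1$. Then $\bar v_1=\bar v_0$, and the two inequalities force $E_{11}=0$. For a general admissible sequence, the four nonnegative values of $\bar v_k^\top E\bar v_0$ at $(\pm\bar\xi_k,\pm\bar\xi_0)$ average to $\pm E_{11}=0$, so all four vanish. Thus $E$ vanishes on the span of the first coordinate and any two registers, and $E=0$.

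So $W=0$. Lemma~\ref{lem:compact} and Step 2 show that skip-$k$ is selection-free.

\paragraph{Step 4: pos-$p$ is selection-free.} Suppose that $\langle w,\varphi(j)\rangle$ is bounded below in $j$, and that $w=(w',w'')$ is orthogonal to some $(u(x),0)$. The test blocks give $\eps\langle w',\eta\rangle\ge-O(\eps^3)$ for every $\eta$, so $w'=0$. They then give $\langle w'',\bar v\rangle\ge0$ for every admissible term $\bar v$, so $w''=0$.

Lemma~\ref{lem:compact} therefore applies both to $(\varphi(p)-\varphi(j))_{j\ne p}$ and to every tail of $(\varphi(i))_i$. It gives $L_0>h>p$ with two properties:
\begin{enumerate}
\item[(i)] a linear functional that ranks $\varphi(p)$ strictly above all other keys $j\le h$ ranks it strictly above all other keys;
\item[(ii)] a linear functional that is positive on $\varphi(i)$ for $h\le i<L_0$ is positive for all $i\ge h$.
\end{enumerate}
Let $W\in\C_{L_0}$. For $j\le h$ with $j\ne p$, apply (ii) to the functional given by $W(\varphi(p)-\varphi(j))$. It follows that every row $i\ge h$ prefers $p$ to $j$. By (i), every such row is correct. \hfill$\square$

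\subsection{Theorem~\ref{thm:lower} (The cost of closing the gap)}\label{app:lower}
Apply Lemma~\ref{lem:colour} to one robust offset $k$, and let $q$ take $N$ values. Give the key $j$ the \emph{colour} $q(j+k)$ whenever $j+k\in S$. If $j'<j$ have the same colour $q$, then
\begin{equation}\label{eq:mono}
\langle q,\varphi(j)-\varphi(j')\rangle\ge\|\varphi(j)-\varphi(j')\|>0 .
\end{equation}

Next apply the lemma to any robust offset $k'\ge2N$, obtaining $S'$ and $W_0'$. Two distinct rows $j,j'\in S'$ with $|j-j'|\le k'$ see each other's targets. Adding their two inequalities gives $(\hat\varphi(j)-\hat\varphi(j'))^\top W_0'\Delta\ge4\|\Delta\|>0$, where $\Delta=\varphi(j-k')-\varphi(j'-k')$. Hence
\begin{equation}\label{eq:sep}
\|\hat\varphi(j)-\hat\varphi(j')\|\ge\gamma:=4/\|W_0'\| .
\end{equation}
Call an index \emph{good} if it is coloured and lies in $S'$. Good indices have density one.

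\paragraph{(a) Dimension.} For $m=1$, three consecutive good indices contradict \eqref{eq:sep}. Let $m=2$ and take a large robust offset $k''$. By density, there is an interval $I$ of $k''+1$ good indices such that some kernel is correct for skip-$k''$ on every row $j+k''$ with $j\in I$. Each of these rows sees all of $I$. The points $\varphi(j)$, $j\in I$, are therefore the vertices of a convex polygon.

For each colour $q$, the boundary of the polygon splits into two chains along which $\langle q,\cdot\rangle$ is monotone. Split the colour class accordingly. By \eqref{eq:mono}, each of the resulting $2N$ classes moves in order along its chain. A generic line through the origin thus separates at most two consecutive pairs of a class. A uniformly random such line separates two vectors with probability equal to their angle divided by $\pi$. So the angles between consecutive members of a class sum to at most $2\pi$.

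Any $2N+1$ consecutive indices of $I$ contain two of the same class, at angle at least $\gamma$ by \eqref{eq:sep}. Summing over disjoint blocks gives
\[
\gamma\Big\lfloor\frac{k''+1}{2N+1}\Big\rfloor\le4\pi N,
\]
which fails for large $k''$.

\paragraph{(b) Growth.} Let $\nu$ and $\mu$ be the largest and the smallest nonzero norm over $j<n$, and let $Q$ be the largest norm of a colour. The interval $[0,n)$ contains $n/(N+1)-o(n)$ disjoint blocks of $N+1$ consecutive good indices. Each contains a pair $j'<j$ of the same colour $q$. Put $R=\max(\|\varphi(j)\|,\|\varphi(j')\|)$.

Since $\|\hat\varphi(j)-\hat\varphi(j')\|\le2\|\varphi(j)-\varphi(j')\|/R$, inequalities \eqref{eq:mono} and \eqref{eq:sep} show that the interval
\[
X=\big[\langle q,\varphi(j')\rangle,\ \langle q,\varphi(j)\rangle\big]\subseteq[-QR,QR]
\]
has length at least $\gamma R/2$. As $\mu\le R$, we get $\int_X\frac{dx}{\mu+|x|}\ge\frac{\gamma}{2(1+Q)}$. For a fixed colour these intervals are disjoint, by \eqref{eq:mono}, and they lie in $[-Q\nu,Q\nu]$. Summing over blocks gives
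\[
\frac{\gamma}{2(1+Q)}\Big(\frac n{N+1}-o(n)\Big)\le2N\log\Big(1+\frac{Q\nu}{\mu}\Big).
\]
Thus $\nu/\mu\ge e^{cn}$ for some $c>0$ and all large $n$.

\paragraph{(c) Linear orbits.} Suppose that skip-$k_0$ is selection-free at $L_0>k_0$. Let $Z_1,\dots,Z_p$ be its constraint matrices $\varphi(i)(\varphi(i-k_0)-\varphi(j))^\top$ with $i<L_0$, where $Z_1$ has $i=j=k_0$. Every later constraint is nonnegative on the closure of the nonempty cone $\C_{L_0}$. By Farkas' lemma it is a nonnegative combination of the $Z_a$.

The map $Z\mapsto AZA^\top$ sends constraint $(i,j)$ to constraint $(i+1,j+1)$. So there is an entrywise nonnegative matrix $P$ with
\begin{equation}\label{eq:orbit}
0\ne\varphi(k_0+n)\big(\varphi(n)-\varphi(k_0+n)\big)^\top=\sum_a(P^ne_1)_aZ_a\qquad(n\ge0).
\end{equation}
Choose $d$ so that every irreducible diagonal block of $P^d$ is primitive or zero. We claim that the direction of $P^ne_1$ converges along each residue class $h$ modulo $d$. Restrict $P^d$ to the indices reachable from the support of $x=P^he_1$, and let $\lambda$ be its spectral radius, which is positive by \eqref{eq:orbit}. By the Perron--Frobenius theorem, $\lambda$ is the only eigenvalue of modulus $\lambda$. Hence $P^{dl}x=\lambda^l(f(l)+o(1))$ for a vector polynomial $f$. A block with Perron root $\lambda$ is reachable, so $\|P^{dl}x\|=\Omega(\lambda^l)$ and $f\ne0$. This proves the claim.

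No nontrivial nonnegative combination of the $Z_a$ vanishes, because some $W$ is positive on all of them. The direction of the rank-one matrix \eqref{eq:orbit} therefore also converges along each residue class. Consequently $\hat\varphi(j)$ has at most $2d$ limit points. But \eqref{eq:sep}, with a robust $k'\ge\max(2d,2N)$, gives $2d+1$ directions at mutual distance at least $\gamma$ at arbitrarily late positions. This is a contradiction. \hfill$\square$

\end{document}
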